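# A SHORT PROOF AND A CORRECTION OF THE CONVERGENCE THEOREMS FOR AN AUGMENTED LAGRANGIAN TRUST REGION METHOD WITH A BI-OBJECT STRATEGY

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kou, Chen, Dai and Han stated three global convergence theorems for an augmented Lagrangian trust region method, assuming twice continuously differentiable functions, bounded iterates and bounded model Hessians. A short, self-contained analysis is given under the same assumptions, in which one local lemma replaces their two long stationarity arguments. The two theorems on runs with infinitely many feasibility steps are proved as stated. The theorem on runs with finitely many such steps is proved apart from one exceptional case, in which a limit point is approached only through exactly feasible iterates. A polynomial example shows that the published statement is false in that case. After a one-line change to the algorithm, all three theorems hold without exception.

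*Mathematics subject classification:* 90C55, 65K05, 90C30.

*Key words:* Equality constrained optimization; Augmented Lagrangian; Trust region; Bi-object strategy; Global convergence.

## 1. Introduction

The augmented Lagrangian (AL) method of Hestenes [7] and Powell [11] reduces a constrained problem to a sequence of unconstrained ones. Niu and Yuan [10] minimized a quadratic model of the AL function over a ball, which gives a step even when the linearized constraints are inconsistent. The penalty parameter can be chosen by comparing this step with one that aims at feasibility alone. Such steering rules were developed by Byrd, Nocedal and Waltz [1], and were applied to AL methods by Curtis, Jiang and Robinson [3].

Kou, Chen, Dai and Han [9] combined these ingredients with the bi-object acceptance rule of Chen and Dai [2]. An $f$-type iteration reduces the objective and keeps the constraint violation below a bound $v_k^{\max}$. A $c$-type iteration reduces the violation and lowers the bound, as in the funnel method of Gould and Toint [6]. Let $\mathcal C$ be the set of $c$-type iterations. The main result of [9], its Theorems 4.1–4.3, makes three assertions about an infinite run under Assumption A of Section 3.

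1. If $\mathcal C$ is finite, each limit point is stationary or violates the linear independence constraint qualification (LICQ).
2. If $\mathcal C$ is infinite and $\lim v_k^{\max}>0$, each limit point of $\{x_k\}_{k\in\mathcal C}$ is an infeasible stationary point.
3. If $\mathcal C$ is infinite and $\lim v_k^{\max}=0$, each limit point of $\{x_k\}_{k\in\mathcal C}$ is stationary or violates LICQ.

We prove the second and third assertions as they stand. The first needs a correction. Its proof in [9] assumes, as if without loss of generality, that the iterates approaching the limit point are infeasible. Example 5.1 shows that the assertion can fail otherwise. We prove it for every limit point of infeasible iterates, describe the only way in which it can fail at other limit points, and remove that failure by changing one test in the algorithm.

Most of the work in [9] goes into the first and third assertions. The argument there builds normal and tangential comparison steps, introduces a third trust region subproblem in a null space, and bounds the multipliers. This is done twice, the second time with a case analysis of two inner iteration counters. We use two observations instead.

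- The multiplier and penalty terms of the model are constant along the null space of the constraint Jacobian. They cancel when the trial step is compared with a translate of itself along that space (Lemma 3.3). No extra subproblem or multiplier bound is needed.
- Near a feasible nonstationary point satisfying LICQ, an infeasible iterate always takes an $f$-type step, with decrease at least a multiple of $(v_k^{\max})^{1/4}$ (Lemma 4.1). This one statement serves both assertions, whether or not $v_k^{\max}$ tends to zero.

The second observation has clear predecessors. Finding an interval of acceptable radii that backtracking cannot skip is the technique of Fletcher, Leyffer and Toint [4], and the scale $(v_k^{\max})^{1/4}$ occurs in [9, (4.20)]. The form of Lemma 4.1 is modelled on the efficiency condition for filter methods of Gonzaga, Karas and Vanti [5]; see also [12]. Kiessling, Leyffer and Vanaret [8] adapted [4] to give a streamlined analysis of a funnel SQP method. Their method imposes the linearized constraints exactly and has a restoration phase whose convergence is assumed, so that analysis does not cover the present algorithm. We know of no proof for this algorithm other than that of [9]. No result of the cited papers is used below.

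Section 2 recalls the algorithm. Section 3 contains the basic estimates and shows that the inner loop is finite at nonstationary iterates. The convergence theorems are proved in Section 4, and the counterexample is given in Section 5.

## 2. The Algorithm

The problem is
$$\min f(x)\quad\text{s.t.}\quad c(x)=0, \tag{2.1}$$
where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$. Norms are Euclidean. Write
$$g=\nabla f,\qquad A=(\nabla c_1,\dots,\nabla c_m),\qquad v=\tfrac12\|c\|^2,$$
and let a subscript $k$ denote evaluation at $x_k$. A point $x$ is *stationary* if $c(x)=0$ and $g(x)\in\operatorname{range}A(x)$. It is an *infeasible stationary point* if $c(x)\ne0$ and $A(x)c(x)=0$. LICQ means that $A(x)$ has full column rank.

As in [9], the multiplier $\lambda_k$ minimizes $\|g_k-A_k\lambda\|$. Thus $\tilde g_k=g_k-A_k\lambda_k$ is the orthogonal projection of $g_k$ onto the null space of $A_k^T$. Given a symmetric matrix $B_k$ and a penalty parameter $\sigma>0$, define
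$$m_k(z)=\tfrac12\|c_k+A_k^Tz\|^2,\qquad q_k(z)=\tilde g_k^Tz+\tfrac12z^TB_kz+\sigma m_k(z).$$
For a radius $\Delta$, the method computes global minimizers
$$d\in\operatorname{argmin}\{q_k(z):\|z\|\le\Delta\}, \tag{2.2}$$
$$p\in\operatorname{argmin}\{m_k(z):\|z\|\le r(\Delta)\},\qquad r(\Delta)=\kappa\min\{1,\Delta^\mu\}\Delta. \tag{2.3}$$
The actual and predicted reductions are
$$\begin{aligned}
ared_k^f(z)&=f(x_k)-f(x_k+z),& pred_k^f(z)&=-g_k^Tz-\tfrac12z^TB_kz,\\
ared_k^c(z)&=v(x_k)-v(x_k+z),& pred_k^c(z)&=m_k(0)-m_k(z).
\end{aligned}$$
The penalty parameter is controlled by the tests
$$pred_k^c(d)\ge\epsilon_1\,pred_k^c(p)\qquad\text{(imposed only if }c_k\ne0), \tag{2.4}$$
$$q_k(0)-q_k(d)\ge\epsilon_2\,\sigma\,pred_k^c(p), \tag{2.5}$$
$$pred_k^f(d)>0\qquad\text{(imposed only if }c_k=0). \tag{2.6}$$
Acceptance of a step is decided by the conditions
$$pred_k^f(d)\ge\delta v_k^\gamma, \tag{2.7}$$
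$$ared_k^f(d)\ge\eta^f pred_k^f(d), \tag{2.8}$$
$$v(x_k+d)\le v_k^{\max}, \tag{2.9}$$
$$ared_k^c(p)\ge\eta^c pred_k^c(p). \tag{2.10}$$

**Algorithm 2.1** ([9]).

*Initialization.* Choose $x_0$, constants $\epsilon,\kappa,\mu,\eta^f,\eta^c,\gamma_1,\beta_1,\beta_2\in(0,1)$, $0<\epsilon_2<\epsilon_1<1$, $\delta>0$, $\gamma>1$ and $0<\Delta_{\min}<\Delta_{\max}$. Set $v_0^{\max}=\max\{1,v_0\}$ and $k=0$.

*Step 1.* Compute $\lambda_k$. Choose $B_k$, $\sigma>0$ and $\Delta\in[\Delta_{\min},\Delta_{\max}]$.

*Step 2.* Compute $d$ and $p$. Stop if $m_k(0)=m_k(p)>0$ or $\max\{\|d\|,\|c_k\|\}\le\epsilon$.

*Step 3.* If one of the tests (2.4)–(2.6) fails, replace $\sigma$ by $10\sigma$ and go to Step 2.

*Step 4.* If (2.7), (2.8) and (2.9) hold, accept $d_k=d$ ($f$-type). If (2.7) fails and (2.10) holds, accept $d_k=p$ ($c$-type). In every other case, replace $\Delta$ by $\gamma_1\Delta$ and go to Step 2.

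*Step 5.* Set $x_{k+1}=x_k+d_k$. After an $f$-type step set $v_{k+1}^{\max}=v_k^{\max}$. After a $c$-type step set
$$v_{k+1}^{\max}=\max\{\beta_1v_k^{\max},\ v_k-(1-\beta_2)(v_k-v_{k+1})\}. \tag{2.11}$$
Increase $k$ by one and go to Step 1.

A triple $(\Delta,d,p)$ that reaches Step 4 is called a *trial*.

**Remark 2.1.** In [9], Step 1 takes $\sigma=\|\lambda_k\|_\infty+1$ for $k\ge1$. Our proofs allow any positive value, and the counterexample uses the value in [9].

**Remark 2.2.** The *safeguarded algorithm* is obtained by strengthening (2.6) to
$$pred_k^f(d)>\|A_k^Td\|\qquad\text{(imposed only if }c_k=0). \tag{2.12}$$
Sections 3 and 4 apply to both versions.

## 3. Well Definedness

The assumptions are those of [9], and they are in force throughout Sections 3 and 4.

**Assumption A**

A1. The functions $f$ and $c$ are of class $C^2$ on $\mathbb R^n$.

A2. The iterates lie in a compact convex set $\Omega$.

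A3. The matrices $B_k$ are bounded.

Apply Taylor's theorem on the compact set of points within distance $\Delta_{\max}$ of $\Omega$. This gives a constant $M>0$ such that, for all $k$ and all $\|z\|,\|z'\|\le\Delta_{\max}$,
$$\|A_k\|^2\le M,\qquad\|B_k\|\le M,\qquad|pred_k^f(z)-pred_k^f(z')|\le M\|z-z'\|, \tag{3.1}$$
$$\max\big\{|ared_k^f(z)-pred_k^f(z)|,\ |ared_k^c(z)-pred_k^c(z)|,\ \|c(x_k+z)-c_k-A_k^Tz\|\big\}\le M\|z\|^2. \tag{3.2}$$

The first two lemmas record standard properties of the updating rules.

**Lemma 3.1.** *For all $k$ we have $v_k\le v_k^{\max}$ and $0<v_{k+1}^{\max}\le v_k^{\max}$. If iteration $k$ is $c$-type, then $c_k\ne0$ and $v_{k+1}^{\max}<v_k^{\max}$.*

*Proof.* We use induction. An $f$-type step preserves the inequalities by (2.9). At a feasible iterate (2.6) implies (2.7), so a $c$-type iteration has $c_k\neq0$. It also has $pred_k^c(p)>0$, since the algorithm did not stop. Hence $v_{k+1}<v_k$ by (2.10), and the second entry in (2.11) lies strictly between $v_{k+1}$ and $v_k$. The claims follow. □

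**Lemma 3.2.** *Let $0<\rho\le\Delta_{\min}$. If iteration $k$ rejects no trial with $\gamma_1\rho<\Delta\le\rho$, then all its trials have $\Delta>\gamma_1\rho$.*

*Proof.* The radius starts at a value of at least $\rho$, and each rejection multiplies it by $\gamma_1$. It cannot skip the interval $(\gamma_1\rho,\rho]$. □

For $\tau>0$, call $x_k$ *$\tau$-regular* if
$$\|\tilde g_k\|\ge\tau\qquad\text{and}\qquad\|A_k^Ty\|\ge\tau\|y\|\quad\text{for all }y\in\operatorname{range}A_k.$$
When $\|\tilde g_k\|\ge\tau$, the unit vector $w=-\tilde g_k/\|\tilde g_k\|$ satisfies
$$A_k^Tw=0,\qquad pred_k^f(tw)\ge\tau t-\tfrac12Mt^2\quad(t\ge0). \tag{3.3}$$

**Lemma 3.3.** *For each $\tau>0$ there are $a,b>0$ such that, at every $\tau$-regular iterate and for all $\sigma>0$ and $\Delta\le\Delta_{\max}$, each solution $d$ of (2.2) satisfies*
$$pred_k^f(d)\ge a\Delta-b\|A_k^Td\|.$$

*Proof.* Let $y$ be the orthogonal projection of $d$ onto $\operatorname{range}A_k$. Then $\|y\|\le\Delta$ and $\|y\|\le\|A_k^Td\|/\tau$. Put
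$$\alpha=\min\{1,\tau/(M\Delta_{\max})\},\qquad t=\alpha(\Delta-\|y\|),\qquad d'=y+tw.$$
Then $\|d'\|\le\Delta$ and $A_k^Td'=A_k^Td$. The sum $q_k(z)+pred_k^f(z)$ depends on $z$ only through $A_k^Tz$. Therefore $q_k(d)\le q_k(d')$, together with (3.1) and (3.3), gives
$$pred_k^f(d)\ge pred_k^f(d')\ge pred_k^f(tw)-M\|y\|\ge\tfrac12\tau t-M\|y\|.$$
Take $a=\tau\alpha/2$ and $b=(a+M)/\tau$. □

**Lemma 3.4.** *For each $\tau>0$ there is $\Delta_\tau>0$ such that all trials of iteration $k$ have $\Delta\ge\Delta_\tau$ in either of the following cases:*

*(i) $\|A_kc_k\|\ge\tau$;*

*(ii) $c_k=0$, $\|\tilde g_k\|\ge\tau$ and $v_k^{\max}\ge\tau$.*

*In case (i), all trials also satisfy $pred_k^c(p)\ge\frac12\tau\min\{r(\Delta_\tau),\tau/M\}$.*

*Proof.* By Lemma 3.2, the bound on $\Delta$ follows if every trial with a sufficiently small radius is accepted. The thresholds and $O$-constants below are independent of $k$ and $\sigma$.

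(i) Compare $p$ with the step of length $t=\min\{r(\Delta),\tau/M\}$ along $-A_kc_k$. This gives
$$pred_k^c(p)\ge\tau t-\tfrac12Mt^2\ge\tfrac12\tau t. \tag{3.4}$$
By (3.1), $v_k\ge\tau^2/(2M)$ and $pred_k^f(d)\le M\Delta$, so (2.7) fails for small $\Delta$. For small $\Delta$ we also have $t=r(\Delta)$ and $M\|p\|^2\le Mt^2\le(1-\eta^c)\tau t/2$. Thus (2.10) holds by (3.2), and the trial is accepted. The last assertion of the lemma follows from (3.4), because $r$ is increasing.

(ii) Since $q_k(d)\le q_k(\Delta w)$ and $m_k(d)\ge0=m_k(\Delta w)$, we have $\|\tilde g_k\|(\Delta-w^Td)\le M\Delta^2$. Hence
$$\|d-\Delta w\|^2\le2\Delta(\Delta-w^Td)\le2M\Delta^3/\tau.$$
By (3.1) and (3.3), $pred_k^f(d)\ge\tau\Delta-O(\Delta^{3/2})$. With (3.2), this gives (2.7) and (2.8) for small $\Delta$. Condition (2.9) also holds for small $\Delta$, because $v(x_k+d)=O(\Delta^2)$. □

The next lemma is included for completeness and is not needed in Section 4.

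**Lemma 3.5.** *If $x_k$ is not stationary, iteration $k$ stops or accepts a step after solving finitely many subproblems.*

*Proof.* Suppose that it does not stop, and fix a radius that it uses. As $\sigma\to\infty$, the inequality $q_k(d)\le q_k(p)$ gives
$$m_k(d)\le m_k(p)+O(1/\sigma),\qquad q_k(0)-q_k(d)\ge\sigma\,pred_k^c(p)-O(1).$$
If $c_k\ne0$, then $pred_k^c(p)>0$. So (2.4) and (2.5) hold for large $\sigma$, and $A_kc_k\ne0$ by the convexity of $m_k$.

If $c_k=0$, then (2.5) always holds, $A_k^Td\to0$, and $x_k$ is $\tau$-regular for some $\tau>0$. Lemma 3.3 gives (2.12), and hence (2.6), for large $\sigma$.

Thus each radius produces a trial. In both cases Lemma 3.4 applies for some $\tau>0$ and bounds the number of trials. □

## 4. Global Convergence

Suppose that the algorithm generates an infinite sequence, and let $\mathcal C$ be the set of $c$-type iterations. By Lemma 3.1, $\mathcal C=\{k:v_{k+1}^{\max}\ne v_k^{\max}\}$, which is the definition used in [9]. Put $H_k=\sqrt{2v_k^{\max}}$, so that $\|c_k\|\le H_k\le H_0$.

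**Lemma 4.1.** *Let $\bar x$ be a feasible nonstationary point at which LICQ holds. There are $\tau,\omega>0$ and a neighbourhood $U$ of $\bar x$ such that every iterate $x_k\in U$ is $\tau$-regular, and every infeasible iterate $x_k\in U$ satisfies*
$$k\notin\mathcal C,\qquad pred_k^f(d_k)\ge\omega\sqrt{H_k}.$$

*Proof.* By continuity, there is $\tau>0$ such that all iterates near $\bar x$ are $\tau$-regular and have $A_k$ of full column rank. Take $a,b$ from Lemma 3.3, and fix $\theta>0$ so small that
$$\theta\sqrt{H_0}\le\min\Big\{\Delta_{\min},\frac{(1-\eta^f)a}{2M}\Big\},\qquad\sqrt{1-\epsilon_1}+M\theta^2\le1. \tag{4.1}$$

Let $h=\|c_k\|>0$ and $\rho=\theta\sqrt{H_k}$, and consider any trial with $\Delta>\gamma_1\rho$. Then $\Delta>\gamma_1\theta\sqrt h$. Since $\mu<1$, we have $h=o\big(r(\gamma_1\theta\sqrt h)\big)$ as $h\to0$. Since $c(\bar x)=0$, we can therefore choose $U$, independently of $k$ and of the trial, so that $x_k\in U$ implies
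$$h/\tau\le r(\Delta),\qquad2bh\le\tfrac12a\Delta,\qquad\delta v_k^\gamma\le\tfrac12a\Delta. \tag{4.2}$$

The equation $c_k+A_k^Ty=0$ has a solution of norm at most $h/\tau$. Hence $m_k(p)=0$, and (2.4) becomes
$$\|c_k+A_k^Td\|\le\sqrt{1-\epsilon_1}\,h. \tag{4.3}$$
In particular $\|A_k^Td\|\le2h$. Lemma 3.3 and (4.2) now give
$$pred_k^f(d)\ge\tfrac12a\Delta\ge\delta v_k^\gamma, \tag{4.4}$$
so (2.7) holds. If also $\Delta\le\rho$, then (3.2), (4.1), (4.3) and (4.4) yield
$$|ared_k^f(d)-pred_k^f(d)|\le M\Delta^2\le(1-\eta^f)\,pred_k^f(d),$$
$$\|c(x_k+d)\|\le\sqrt{1-\epsilon_1}\,H_k+M\theta^2H_k\le H_k.$$
These imply (2.8) and (2.9), so such a trial is accepted.

By Lemma 3.2, the accepted trial has $\Delta>\gamma_1\rho$ and therefore satisfies (4.4). It is thus $f$-type, and we may take $\omega=a\gamma_1\theta/2$. □

The following summation argument and the first half of the proof of Theorem 4.2 are as in [9].

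**Lemma 4.2.** *If $|\mathcal C|<\infty$, then $pred_k^f(d_k)\to0$ and $v_k\to0$.*

*Proof.* For large $k$ we have $f(x_k)-f(x_{k+1})\ge\eta^fpred_k^f(d_k)\ge\eta^f\delta v_k^\gamma\ge0$. These differences are summable because $f$ is bounded on $\Omega$. □

**Theorem 4.1.** *If $|\mathcal C|<\infty$, every limit point $\bar x$ of $\{x_k\}$ is feasible. Moreover, $\bar x$ is stationary or LICQ fails at $\bar x$, unless the following exceptional case occurs:*

*(E) There is $\nu>0$ such that $c_k=0$ and $\|A_k^Td_k\|\ge\nu$ for all large $k$ with $\|x_k-\bar x\|\le\nu$.*

*Case (E) cannot occur if $\bar x$ is the limit of a subsequence of infeasible iterates. It never occurs for the safeguarded algorithm.*

*Proof.* Feasibility follows from Lemma 4.2. Suppose that $\bar x$ is nonstationary and satisfies LICQ, and take $U$ and $\tau$ from Lemma 4.1. Eventually $v_k^{\max}$ is a positive constant, which we may assume is at least $\tau$ by decreasing $\tau$. Since $pred_k^f(d_k)\to0$, Lemma 4.1 forces $c_k=0$ for all large $k$ with $x_k\in U$. For these $k$, Lemmas 3.3 and 3.4(ii) give
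$$b\|A_k^Td_k\|\ge a\Delta_\tau-pred_k^f(d_k).$$
The right side tends to $a\Delta_\tau>0$, so (E) holds.

By its definition, (E) excludes a subsequence of infeasible iterates converging to $\bar x$. Under (2.12) it would give $pred_k^f(d_k)>\nu$ infinitely often, contrary to Lemma 4.2. □

**Remark 4.1.** Case (E) is also impossible when $x_{k+1}-x_k\to0$. The same is true for affine constraints, since then $A_k^Td_k=c_{k+1}-c_k\to0$.

**Theorem 4.2.** *If $|\mathcal C|=\infty$ and $v_k^{\max}\to\bar v>0$, every limit point $\bar x$ of $\{x_k\}_{k\in\mathcal C}$ is an infeasible stationary point.*

*Proof.* For large $k\in\mathcal C$ we have $\beta_1v_k^{\max}<\bar v\le v_{k+1}^{\max}$. The maximum in (2.11) is then its second entry, and (2.10) gives
$$\bar v\le v_k-(1-\beta_2)\eta^cpred_k^c(d_k)\le v_k\le v_k^{\max}.$$
Thus $v_k\to\bar v$ and $pred_k^c(d_k)\to0$ along $\mathcal C$. In particular $c(\bar x)\ne0$. If $A(\bar x)c(\bar x)\ne0$, Lemma 3.4(i) would bound $pred_k^c(d_k)$ away from zero for all $k\in\mathcal C$ with $x_k$ near $\bar x$, a contradiction. □

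**Theorem 4.3.** *If $|\mathcal C|=\infty$ and $v_k^{\max}\to0$, every limit point $\bar x$ of $\{x_k\}_{k\in\mathcal C}$ is feasible, and it is stationary or LICQ fails there.*

*Proof.* By Lemma 3.1, $\bar x$ is feasible and every $x_k$ with $k\in\mathcal C$ is infeasible. If $\bar x$ were nonstationary and satisfied LICQ, Lemma 4.1 would give a neighbourhood of $\bar x$ containing none of these iterates. □

## 5. A Counterexample

We show that case (E) occurs for the original algorithm. It therefore cannot be deleted from Theorem 4.1, and [9, Theorem 4.1] is false as stated.

**Example 5.1.** Write $x=(s,t)^T$ and $u=(1+st)/2$, and define the polynomials
$$c(x)=\frac{1-s^2}{4},\qquad f(x)=\frac{t^2}{2}+(2+u^2)\,c(x)+\frac{5stu-3}{2}\,c(x)^2.$$
The feasible set consists of the lines $s=\pm1$. On these lines LICQ holds and $f=t^2/2$, so the only stationary points are $(\pm1,0)^T$.

Take any admissible parameters with $\eta^f\le2/5$ and $\Delta_{\min}\le5\le\Delta_{\max}$. The values of these three parameters in the experiments of [9] qualify. Let $B_k$ be the exact Hessian of $f-\lambda_kc$ at $x_k$, and begin each iteration with $\Delta=5$ and $\sigma=|\lambda_k|+1$. We claim that, from $x_0=(1,2)^T$, Algorithm 2.1 takes only $f$-type steps and generates
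$$x_k=(-1)^k\,(1,\ 1+2^{-k})^T. \tag{5.1}$$

Both $f$ and $c$ are unchanged under $x\mapsto-x$. It is therefore enough to examine an iterate $x_k=(1,t)^T$ with $1<t\le2$. There $u=(1+t)/2$, and differentiation gives
$$A_k=\begin{pmatrix}-1/2\\0\end{pmatrix},\qquad\lambda_k=2+u^2,\qquad\tilde g_k=\begin{pmatrix}0\\t\end{pmatrix},\qquad B_k=\begin{pmatrix}(tu-3)/4&-u/2\\-u/2&1\end{pmatrix}.$$
With $\sigma=3+u^2$, the Hessian of $q_k$ is
$$W=B_k+\sigma A_kA_k^T=\begin{pmatrix}u(t+u)/4&-u/2\\-u/2&1\end{pmatrix}.$$
It is positive definite, since its diagonal is positive and $\det W=tu/4>0$. The vector $d=(-2,-t-u)^T$ satisfies $Wd=-\tilde g_k$ and $2<\|d\|<5$. Hence it is the unique solution of (2.2), and the algorithm does not stop.

We have $A_k^Td=1$, and the point $x_k+d=-(1,u)^T$ is feasible. Consequently,
$$pred_k^f(d)=\frac{t(t+u)}2-\lambda_k+\frac\sigma2=\frac{5(t^2-1)}8>0,$$
$$ared_k^f(d)=\frac{t^2-u^2}2=\frac{(t-1)(3t+1)}8>\frac25\,pred_k^f(d).$$
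Thus (2.5)–(2.9) hold, while (2.4) is not imposed. The step is accepted as $f$-type. Since $u-1=(t-1)/2$, formula (5.1) follows by induction.

Assumption A holds for this run, and $\mathcal C$ is empty. The two limit points $\pm(1,1)^T$ satisfy LICQ, but neither is stationary.
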